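# Optimal transport maps between strictly ordered stationary determinantal point processes and application to deterministic thinning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $K$ and $K'$ be continuous stationary Hermitian kernels on $\mathbf R^d$ with $K\le \mathrm{Id}$ and $0\le K'\le\theta K$ for some $\theta\in(0,1)$. We prove that the determinantal process of kernel $K'$ is obtained from that of kernel $K$ by deleting points according to a deterministic, translation-equivariant rule. Their Kantorovitch–Rubinstein distance per unit volume is therefore attained by a map. The kernel $K$ may be a projection, as for the sine and Ginibre processes. When only $K'\le K$ is assumed, we show that equivariant maps come arbitrarily close to the optimal cost. We also find the threshold intensity above which a Poisson process can be thinned in this way to a given stationary determinantal process.

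## 1. Introduction

Determinantal point processes (DPP) go back to Macchi's description of fermions [17]. Their law is encoded by a kernel, and it is hard to see what a change of kernel does to the configurations. Decreusefond and Moroz [7] proposed to measure this effect by optimal transport. Their bounds on the Kantorovitch–Rubinstein distance rest on a domination theorem [13, 4, 11, 14]: if $K'\le K$, the two processes can be coupled so that one contains the other. They also point out an obstacle to turning a realization of one process into a realization of the other, namely that the spectral data cannot be read from a configuration. In the language of transport, the Kantorovitch problem is solved and the Monge problem remains. Is the smaller process a *function* of the larger one?

For finite processes the answer can be negative. If $K$ is a projection of rank one, there is a single point. A deterministic rule keeps it when it lies in some set $A$, and the resulting intensity $\mathbf 1_A(x)K(x,x)$ is never that of $K/2$. See [1] for the finite Poisson case.

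For stationary processes, the rule should commute with translations. Such rules were constructed between Poisson processes by Ball [3] on the line and by Holroyd, Lyons and Soo [12] in every dimension. Quas and Soo [23] treated i.i.d. sequences. These constructions rely on the independence of disjoint regions, which a DPP lacks.

For DPP, Lyons and Thom [16] obtained invariant monotone couplings on sofic groups, but these are not given by maps. Translation-invariant DPP are isomorphic to Poisson processes [22], and invariant DPP on countable groups are factors of i.i.d. [20], but those results say nothing about inclusion. The lack of constructions behind the domination theorem is noted in [14, 19].

We solve the equivariant Monge problem for continuous stationary Hermitian kernels such that $K'\le\theta K$ for some $\theta<1$ (Theorem 11). No decay of the kernels is assumed, they need not commute, and $K$ may be a projection. To our knowledge, the result is new even when $K$ is the sine or Ginibre kernel and $K'=K/2$. For $\theta=1$ we prove that the Monge and Kantorovitch values coincide (Corollary 14). Whether the infimum is then attained remains open.

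The proof has two parts. The first applies to any nonempty stationary point process of finite intensity whose local conditional laws are absolutely continuous. It shows that the law of an independent thinning, with independent marks on the remaining points, can be produced without randomness (Theorem 7). The idea of taking randomness from deleted points comes from [3, 12]. Here that randomness is only approximately independent, and we correct it by successive approximations in the manner of Ornstein [21].

The second part uses the marks as clocks to pass from one kernel to the other. As in the argument of Feder and Mihail [8], both processes are conditioned on the same observations. The infinite volume limit rests on a bound on total influence, as for the birth and death equations of [9].

Section 2 collects what is needed about DPP. Section 3 removes the randomness from independent thinning, and Section 4 constructs the transport maps. Section 5 deals with the generation of a DPP from a Poisson sample.

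## 2. Determinantal point processes

### 2.1. Stationary point processes

A configuration is a locally finite subset of $\mathbf R^d$. Its points may carry marks.

**Definition 1.** A *rule* is a Borel function $\varphi(x,\xi)$ of a point and a possibly marked configuration, such that $\varphi(x+z,\xi+z)=\varphi(x,\xi)$ for all $z$. We often write it $\varphi_x$. It is *local* if it depends only on the points within a fixed distance of $x$. An *equivariant thinning* is a map $T(\xi)=\{x\in\xi:\varphi(x,\xi)=1\}$, where $\varphi$ is a rule on unmarked configurations.

Let $\xi$ be a stationary point process of finite intensity. For numbers $(f_x)_{x\in\xi}$ jointly stationary with $\xi$, put
$$\langle f_x\rangle=\mathbf E\sum_{x\in\xi\cap[0,1)^d}f_x .$$
The mass transport principle states that $\langle\sum_y g(x,y)\rangle=\langle\sum_y g(y,x)\rangle$ for jointly stationary $g\ge0$. In particular, averaging $f$ over the classes of an equivariant partition into finite sets does not change $\langle f_x\rangle$.

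By *free marks* we mean marks which are i.i.d. uniform on $[0,1]$ given all the other data. Splitting digits turns one field of free marks into countably many. Free marks on a nonempty configuration also produce, equivariantly, Poisson processes independent of the other data: each mark generates the part that lies in the Voronoi cell of its point.

**Lemma 1.** *For all $\rho,\delta>0$ there is $\gamma>0$ such that every jointly stationary subset $A\subset\xi$ with $\langle\mathbf 1_A(x)\rangle\le\gamma$ satisfies $\langle\mathbf 1\{\operatorname{dist}(x,A)\le\rho\}\rangle\le\delta$.*

*Proof.* Call $x$ crowded if more than $n$ points of $\xi$ lie within $2\rho$ of it. Choose $n$ so that crowded points have intensity at most $\delta/2$. Let each uncrowded point send unit mass to every point of $A$ within distance $\rho$. No point receives more than $n$, so $\gamma=\delta/(2n)$ works. ∎

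**Hypothesis 1.** The process $\xi$ is stationary, almost surely nonempty, and of finite intensity $\lambda$. For every cube $D$, the conditional law of $\xi\cap D$ given $\xi\setminus D$ is almost surely absolutely continuous with respect to the law of a Poisson process on $D$.

The outside configuration is allowed to determine the number of points in $D$. The last condition holds for Poisson processes, and for Gibbs processes by definition.

### 2.2. Kernels and conditional intensities

**Definition 2.** A *kernel* is a continuous Hermitian function $K$ on $\mathbf R^d\times\mathbf R^d$ whose integral operator on $L^2(\mathbf R^d)$ satisfies $0\le K\le\mathrm{Id}$. The law $\mu_K$ has correlation functions $R\mapsto\det K_R$, where $K_R=(K(x,y))_{x,y\in R}$. The kernel is *stationary* if for each $z$ there is a continuous unimodular function $u_z$ such that
$$K(x+z,y+z)=u_z(x)K(x,y)\overline{u_z(y)}.$$

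Examples are the Ginibre kernel and the kernels $\int e^{2\pi i(x-y)\cdot\omega}g(\omega)\,d\omega$ with an integrable spectral density $0\le g\le1$. Keeping each point independently with probability $p$ turns $\mu_K$ into $\mu_{pK}$.

If $K\neq0$ is stationary, then $\mu_K$ satisfies Hypothesis 1. Indeed, a cube $D$ is empty with probability at most $e^{-K(0,0)|D|}$. Moreover, Bufetov, Qiu and Shamov [5] proved that the conditional law in $D$, given the outside, is almost surely determinantal with a trace class kernel on $L^2(D)$. Such a law is absolutely continuous.

Fix $\sigma\in(0,1]$ and $\theta<1$ with $\sigma\|K\|\le\theta$, and put $\kappa=1/(1-\theta)$. A *weight* is a Borel function $v:\mathbf R^d\to[0,\sigma]$. Let $\mathcal H_K$ be the reproducing kernel Hilbert space of $K$. Its elements satisfy $\int|f|^2\le\|K\|\,\|f\|_K^2$. Hence the form $Q_v(f)=\|f\|_K^2-\int v|f|^2$ satisfies
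$$Q_v(f)\le\|f\|_K^2\le\kappa Q_v(f),\qquad \int|f|^2\le\kappa Q_v(f).\tag{1}$$
For a configuration $R$, define
$$a(x|R,v)=\sup\{|f(x)|^2:\ f\in\mathcal H_K,\ f|_R=0,\ Q_v(f)\le1\},\qquad k(x|R)=a(x|R,0).$$
Thus $a$ is the diagonal of the reproducing kernel of the subspace $\{f|_R=0\}$ for the form $Q_v$. If $K$ is stationary, $a$ is invariant under simultaneous translation of $x$, $R$ and $v$.

**Lemma 2.**

1. *The function $a$ is nonincreasing in $R$ and nondecreasing in $v$. Moreover $k\le a\le\kappa k\le\kappa K(x,x)$, and $a(x|R,\tilde v)\le(1+\kappa\|v-\tilde v\|_\infty)\,a(x|R,v)$.*
2. *Let $B=B(x,\rho)$. For every Borel set $\Lambda\supset B$,*
$$a(x|R,v\mathbf 1_B)\le a(x|R\cap\Lambda,v\mathbf 1_\Lambda)\le a(x|R\cap B,v),$$
*and both bounds tend to $a(x|R,v)$ as $\rho\to\infty$.*
3. *For finite $R$ and $\tilde R$,*
$$\int|a(x|R,v)-a(x|\tilde R,\tilde v)|\,dx\le\kappa|R\,\Delta\,\tilde R|+\kappa^2\int k(y|R)\,|v-\tilde v|(y)\,dy .$$

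*Proof.* The first item follows from (1) and gives the inequalities of the second. The lower bound converges because $Q_{v\mathbf 1_B}(f)$ decreases to $Q_v(f)$ for each $f$. The upper bound converges because projections onto decreasing closed subspaces converge strongly to the projection onto their intersection.

For the third item, first keep $R$ fixed. Let $A_t$ be the reproducing kernel of $\{f|_R=0\}$ for the weight $v+t(\tilde v-v)$. Differentiating the inverse of the operator which represents the form gives
$$\partial_tA_t(x,x)=\int|A_t(x,y)|^2(\tilde v-v)(y)\,dy .$$
By (1), $\int|A_t(x,y)|^2dx\le\kappa A_t(y,y)\le\kappa^2k(y|R)$. This accounts for the last term.

Next change $R$ one point at a time. Each step changes the subspace by at most one dimension. It therefore changes $a$ by $\pm|f|^2$ with $Q_{\tilde v}(f)\le1$, and $\int|f|^2\le\kappa$. ∎

For finite $R$ and a weight $v$ of bounded support, set
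$$Z(R,v)=\sum_{n\ge0}\frac{(-1)^n}{n!}\int\det K_{R\cup\{y_1,\dots,y_n\}}\prod_i v(y_i)\,dy .$$
By inclusion–exclusion, the Janossy density of $\mu_{sK}$ in a cube $\Lambda$ is $s^{|R|}Z(R,s\mathbf 1_\Lambda)$.

Fredholm's formula for minors reads $Z(R,v)=\det(\mathrm{Id}-vK)\det J_R$, where $J=K(\mathrm{Id}-vK)^{-1}$ is the reproducing kernel of $Q_v$. See [24, 6] for its probabilistic use. A ratio of Gram determinants is a squared distance, which gives the first identity below. The second follows by differentiating the series.
$$Z(R\cup\{x\},v)=a(x|R,v)Z(R,v),\qquad \frac{d}{ds}Z(R,v_s)=-Z(R,v_s)\int a(y|R,v_s)\,\partial_sv_s(y)\,dy.\tag{2}$$
When $\sigma=1$, expanding the series around $\mathbf 1_\Lambda$ gives, for $w:\Lambda\to[0,1]$,
$$Z(R,(1-w)\mathbf 1_\Lambda)=\sum_{n\ge0}\frac1{n!}\int_{\Lambda^n}Z(R\cup\{y_1,\dots,y_n\},\mathbf 1_\Lambda)\prod_iw(y_i)\,dy.\tag{3}$$

The next bound is a weak form of a result of Georgii and Yoo [10].

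**Lemma 3.** *If $\|K\|\le\theta$ and $\xi$ has law $\mu_K$, then for every Borel $\psi\ge0$,*
$$\mathbf E\sum_{x\in\xi}\psi(x,\xi\setminus\{x\})\le\kappa\,\mathbf E\int k(x|\xi)\,\psi(x,\xi)\,dx .$$

*Proof.* Take $\sigma=1$. Suppose that $\psi$ is bounded, vanishes for $x$ outside a cube $D$, and depends on $\xi$ only through $\xi\cap D$. For a cube $\Lambda\supset D$, (2) shows that the left side equals $\mathbf E\int a(x|\xi\cap\Lambda,\mathbf 1_\Lambda)\,\psi\,dx$. This is at most $\kappa\,\mathbf E\int k(x|\xi\cap\Lambda)\,\psi\,dx$. Let $\Lambda$ increase to $\mathbf R^d$ and use Lemma 2. The monotone class theorem gives the general case. ∎

## 3. Optimal transport and deterministic thinning

**Definition 3.** The Kantorovitch–Rubinstein distance per unit volume between two stationary laws is
$$\mathcal W(\mu,\nu)=\inf\mathbf E\,|(\xi\,\Delta\,\zeta)\cap[0,1)^d|,$$
where the infimum is over their jointly stationary couplings.

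The cost of a coupling is at least the difference of the intensities, with equality when $\zeta\subset\xi$. An equivariant thinning which sends $\mu$ to $\nu$ is therefore an optimal transport map.

### 3.1. Extracting independent labels

Let $O$ be a stationary marked process whose set of points $\eta$ is almost surely nonempty and has intensity at most $\lambda$. Let $M=(M_x)_{x\in\eta}$ be jointly stationary labels in $[m]=\{0,\dots,m-1\}$. We compute Shannon entropies under the conditional law given $O$, and define
$$\operatorname{def}(M|O)=\big\langle\log m-\operatorname{Ent}(M_x\mid M_y,\ y\in\eta\setminus\{x\})\big\rangle ,$$
the sum being over the points of $\eta$. The next lemma is a version, with free marks, of the perturbative form of Sinai's factor theorem [21].

**Lemma 4.** *Suppose that $\operatorname{def}(M|O)\le\delta$ with $\delta>0$, and let $U$ be free marks on $\eta$. There is a rule $\hat M$ of $(O,M,U)$ whose values are i.i.d. uniform on $[m]$ given $O$, and such that $\langle\mathbf 1\{\hat M_x\ne M_x\}\rangle\le\sqrt{2\lambda\delta}$.*

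*Proof.* Use part of $U$ to generate independent Poisson processes $\Pi_j$, $j\ge1$. Choose their intensities so small that a fixed ball of radius $j$ meets two Voronoi cells of $\Pi_j$ with probability at most $2^{-j}$. Adjoin them to $O$. This does not change the conditional law of $M$.

Put two points of $\eta$ in the same $n$-block if they share a cell of $\Pi_j$ for every $j\ge n$. Blocks are finite and increase with $n$. By the Borel–Cantelli lemma, every finite subset of $\eta$ lies in some block. Writing $P$ for the $n$-block of $x$, let
$$D_n(M)=\big\langle\log m-|P|^{-1}\operatorname{Ent}(M_P)\big\rangle .$$
Subadditivity of entropy and mass transport show that $D_n(M)$ increases to a limit $D_\infty(M)$. The chain rule gives $\operatorname{Ent}(M_P)\ge\sum_{x\in P}\operatorname{Ent}(M_x\mid M_y,\,y\neq x)$, so $D_\infty(M)\le\delta$. Choose $n$ with $D_\infty(M)-D_n(M)\le\delta/4$.

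Marton's inequality [18] couples any law $\nu$ on $[m]^P$ with the uniform law so that the expected proportion of differing coordinates is at most
$$\Big(\tfrac12\big(\log m-|P|^{-1}\operatorname{Ent}\nu\big)\Big)^{1/2}.$$
The coupling is built coordinate by coordinate, say in lexicographic order, and is a Borel function of $\nu$. Apply it in each $n$-block to the conditional law of $M_P$, with fresh free marks. That conditional law can be chosen equivariantly: define it under the Palm measure and evaluate it at the first point of the block.

We obtain a rule $M'$ which is uniform on each $n$-block, given $O$. By the Cauchy–Schwarz inequality, $\langle\mathbf 1\{M'_x\ne M_x\}\rangle\le\sqrt{\lambda\delta/2}$.

Let $P$ be an $l$-block, $l\ge n$, made of the $n$-blocks $P_i$. The quantity $\sum_i\operatorname{Ent}(M_{P_i})-\operatorname{Ent}(M_P)$ is the relative entropy of a joint law with respect to the product of its marginals. It cannot increase when independent Markov kernels are applied to the components. Hence
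$$|P|\log m-\operatorname{Ent}(M'_P)=\sum_i\operatorname{Ent}(M'_{P_i})-\operatorname{Ent}(M'_P)\le\sum_i\operatorname{Ent}(M_{P_i})-\operatorname{Ent}(M_P).$$
It follows that $D_l(M')\le D_l(M)-D_n(M)$, so $D_\infty(M')\le\delta/4$.

Iterating gives rules $M^{(j)}$ with $D_\infty(M^{(j)})\le4^{-j}\delta$. The intensities of the successive changes sum to at most $\sqrt{2\lambda\delta}$. Every label is therefore eventually constant, and we call its limit $\hat M_x$. By dominated convergence, $D_l(\hat M)=0$ for every $l$. So $\hat M$ is conditionally uniform on every block. ∎

**Lemma 5.** *Let $\xi$ satisfy Hypothesis 1, and let $L$ be a local rule with finitely many values. Let $\eta$ be obtained by deleting each point of $\xi$ independently with probability $\varepsilon\in(0,1)$, and put $O=\{(x,L(x,\xi)):x\in\eta\}$. For every $m$ and every $\delta>0$, there is a local rule $M(x,\xi)\in[m]$ whose restriction to $\eta$ satisfies $\operatorname{def}(M|O)\le\delta$.*

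*Proof.* For $\ell,N>0$, put
$$f_x=\sum_{y\in\xi,\ |y-x|<\ell}e^{-|y-x|^2},\qquad M_x=\lfloor m\,(Nf_x\bmod1)\rfloor .$$
Let $D=[-\ell,\ell+1]^d$, and let $y_1,\dots,y_n$ be the deleted points in $D$, in lexicographic order. Put $S_i=\{x\in\eta:|x-y_i|<\ell\}$ and $S=\bigcup_iS_i$. Let $\mathcal G$ be the $\sigma$-field generated by $O$, $\xi\setminus D$, $n$ and the sets $S_i$.

Given $\eta$, $\xi\setminus D$ and $n$, the vector $(y_1,\dots,y_n)$ has a density, by Hypothesis 1. Since $L$ is local, the remaining generators of $\mathcal G$ can then take only finitely many values. So the vector still has a density given $\mathcal G$.

For $x\in\eta\setminus S$, the label $M_x$ is $\mathcal G$-measurable. Let $(q_x)_{x\in S}$ be a nonzero integer vector. Up to a $\mathcal G$-measurable constant,
$$\sum_{x\in S}q_xf_x=\sum_{i=1}^n\sum_{x\in S_i}q_x\,e^{-|y_i-x|^2}.$$
The right side is a real analytic function on $\mathbf R^{dn}$. It is not constant, because distinct translates of a Gaussian are linearly independent and vanish at infinity. Its gradient is therefore nonzero almost everywhere, and the sum has a density given $\mathcal G$.

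By the Riemann–Lebesgue lemma, the conditional law of $(Nf_x\bmod1)_{x\in S}$ tends to the uniform law on the torus as $N\to\infty$. Thus, for $x\in S$, the entropy of $M_x$ given $\mathcal G$ and all the other labels on $\eta$ tends to $\log m$.

A point of $\eta\cap[0,1)^d$ belongs to $S$ as soon as some point at distance less than $\ell$ is deleted. Conditioning reduces entropy, so dominated convergence gives
$$\limsup_{N\to\infty}\operatorname{def}(M|O)\le\log m\,\big\langle(1-\varepsilon)^{|\xi\cap B(x,\ell)|}\big\rangle .$$
A nonempty stationary configuration is almost surely infinite, so the right side tends to $0$ as $\ell\to\infty$. ∎

### 3.2. Removing the randomness

Let $\xi$ satisfy Hypothesis 1, and let $V$ be free marks on $\xi$. Fix $p\in(0,1)$, and let $\nu_p$ be the law of $\{(x,V_x):V_x>1-p\}$.

**Definition 4.** A *scheme* consists of a local rule $L(x,\xi)$ with finitely many values, a number $\varepsilon\in(0,1)$, and a rule $Y_x\in\{0\}\cup[1-p,1]$ of the marked configuration
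$$\{(x,L_x,V_x):x\in\xi,\ V_x>\varepsilon\}.$$
We set $Y_x=0$ at the other points of $\xi$, and require that $\{(x,Y_x):Y_x>0\}$ have law $\nu_p$.

A scheme sees the points with small marks only through the labels $L$. We can therefore use their positions to replace most of the randomness in the other marks.

**Lemma 6.** *For every scheme $(L,\varepsilon,Y)$ and every $\delta>0$, there are a scheme $(L',\varepsilon',Y')$ and a function $t$ with values in $[0,1]$ such that*

1. *$\langle g(L_x,Y'_x)\rangle=\langle g(L_x,Y_x)\rangle$ for every bounded Borel $g$;*
2. *$\langle|Y'_x-t(L'_x)|\rangle\le3\delta$.*

*Proof.* The output $Y$ is a rule of $(\xi,V)$. Martingale convergence under the Palm measure gives a power of two $m$ and a local rule $\tau$ on $[m]$-labelled configurations, with finitely many values in $[0,1]$, such that
$$\langle|Y_x-\tau_x(\xi,\lfloor mV\rfloor)|\rangle\le\delta .$$
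Let $\rho$ be the range of dependence of $\tau$, and take $\gamma$ from Lemma 1. Choose $\varepsilon'\in(0,\varepsilon)$ with $\lambda(m+1)\varepsilon'\le\gamma/2$.

Put $\eta=\{x\in\xi:V_x>\varepsilon'\}$ and $O=\{(x,L_x):x\in\eta\}$. On $\eta$, write $V=\varepsilon'+(1-\varepsilon')W$. The marks $W$ are free given $(\xi,\eta)$. Since $\varepsilon'<\varepsilon$, we have $Y=\Psi(O,W)$ on $\eta$ for some rule $\Psi$.

A point lies outside $\eta$, or has $\lfloor mV_x\rfloor\ne\lfloor mW_x\rfloor$, with probability at most $(m+1)\varepsilon'$. Lemma 1 then yields
$$\big\langle\mathbf 1_\eta(x)\,|\Psi_x(O,W)-\tau_x(\eta,\lfloor mW\rfloor)|\big\rangle\le2\delta.\tag{4}$$
The left side depends only on the law of $(O,W)$.

Split $W$ into two fields $U,U'$ of free marks. Lemmas 5 and 4 provide a local rule $M(x,\xi)$ and a rule $\hat M$ of $(O,M|_\eta,U)$. Given $O$, the labels $\hat M_x$ are i.i.d. uniform on $[m]$. We can arrange that they differ from $M$ on a set of intensity at most $\gamma/2$. With $\hat W=(\hat M+U')/m$, the pair $(O,\hat W)$ has the same law as $(O,W)$.

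Define
$$L'_x=(L_x,\ M_x,\ \tau_x(\xi,M)),\qquad Y'=\Psi(O,\hat W)\text{ on }\eta,\qquad Y'=0\text{ on }\xi\setminus\eta,$$
and let $t$ be the third coordinate. The rule $L'$ is local, and $Y'$ is a rule of $\{(x,L'_x,V_x):V_x>\varepsilon'\}$. The pairs $(O,Y'|_\eta)$ and $(O,Y|_\eta)$ have the same law, and both outputs vanish outside $\eta$. So we have a scheme, and the first item holds.

Inequality (4) holds with $\hat W$ in place of $W$, and $\lfloor m\hat W\rfloor=\hat M$. Let $A$ be the set of points which are outside $\eta$ or have $\hat M_x\ne M_x$. Its intensity is at most $\gamma$. If $\operatorname{dist}(x,A)>\rho$, then $x\in\eta$ and $\tau_x(\eta,\hat M)=t(L'_x)$. Lemma 1 gives the second item. ∎

**Theorem 7.** *Let $\xi$ satisfy Hypothesis 1 and let $p\in(0,1)$. There is a rule $\varphi(x,\xi)$ such that $\{(x,\varphi_x):x\in\xi,\ \varphi_x>0\}$ has law $\nu_p$. In other words, a deterministic equivariant function of $\xi$ selects and marks a subset of $\xi$, distributed as an independent $p$-thinning with i.i.d. uniform marks.*

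*Proof.* Start from the scheme with $L$ constant, $\varepsilon=1-p$ and $Y_x=V_x\mathbf 1\{V_x>1-p\}$. Applying Lemma 6 repeatedly gives schemes with outputs $Y^n$, and rules $\varphi^n_x=t_n(L^n_x)$ of $\xi$ alone, such that $\langle|Y^n_x-\varphi^n_x|\rangle\le2^{-n}$.

By the first item of the lemma, we also have $\langle|Y^{n+1}_x-\varphi^n_x|\rangle\le2^{-n}$. Hence $\langle|\varphi^{n+1}_x-\varphi^n_x|\rangle\le2^{1-n}$.

Put $\varphi=\limsup_n\varphi^n$. Almost surely, $Y^n_x\to\varphi_x$ at every point of $\xi$. The values lie in $\{0\}\cup[1-p,1]$, so the marked configurations $\{(x,Y_x^n):Y^n_x>0\}$ converge almost surely to $\{(x,\varphi_x):\varphi_x>0\}$. They all have law $\nu_p$, and so does their limit. ∎

**Remark 1.** Some condition on the conditional laws is needed. An equivariant thinning of a randomly shifted lattice keeps all of its points or none.

## 4. Transport maps between DPP

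Until Theorem 11, $K$ and $K'$ are stationary kernels with
$$\|K\|\le\theta<1,\qquad K'\le\theta K.\tag{5}$$
We take $\sigma=1$. Primed quantities refer to $K'$, and $C$ denotes constants depending only on $\theta$ and $K(0,0)$.

### 4.1. Thinning in a cube

Let $\Lambda$ be a cube or the whole space. For $s\in[0,1]$, $R\subset\Lambda$ and $w:\Lambda\to[0,1]$, put
$$\alpha(x)=a(x|R,(1-w)\mathbf 1_\Lambda),\qquad\alpha'(x)=a'(x|R,(1-(1-s)w)\mathbf 1_\Lambda).\tag{6}$$
Let $\mathcal C_s$ be the set of pairs of numbers with $0\le\alpha'\le\kappa\alpha$ and $(1-s)\alpha'\le\theta\alpha$. It increases with $s$. On $\mathcal C_s$, define
$$F_s(\alpha,\alpha')=\frac{\alpha'}{\alpha-(1-s)\alpha'},\qquad F_s(0,0)=0 .$$

**Lemma 8.** *We have $k'\le k$, and the pair (6) belongs to $\mathcal C_s$. On $\mathcal C_s$ we have $0\le F_s\le\kappa^2$ and*
$$\alpha\,|F_s(\alpha,\alpha')-F_s(\beta,\beta')|\le\kappa^3\big(|\alpha-\beta|+|\alpha'-\beta'|\big).\tag{7}$$

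*Proof.* The continuous kernel $\theta K-K'$ is positive semidefinite. By Aronszajn's inclusion theorem [2], $\mathcal H_{K'}\subset\mathcal H_K$ and $\|f\|_K^2\le\theta\|f\|_{K'}^2$. Thus $k'\le k$, and $\alpha'\le\kappa k'\le\kappa\alpha$.

Let $Q$ and $Q'$ be the two forms used in (6). Let $f\in\mathcal H_{K'}$ and $I=\int_\Lambda|f|^2\le\|f\|_K^2$. The terms containing $w$ cancel in the following difference:
$$Q'(f)-(1-s)Q(f)=\|f\|_{K'}^2-I-(1-s)\big(\|f\|_K^2-I\big)\ge\|f\|_{K'}^2-\|f\|_K^2\ge(1-\theta)Q'(f).$$
So $(1-s)Q\le\theta Q'$, and hence $(1-s)\alpha'\le\theta\alpha$.

Finally, $F_s=z/(1-(1-s)z)$ with $z=\alpha'/\alpha$, where $0/0=0$. On the allowed range of $z$, this function and its derivative are at most $\kappa^2$. With $\tilde z=\beta'/\beta\le\kappa$, we have $\alpha|z-\tilde z|\le|\alpha'-\beta'|+\tilde z|\alpha-\beta|$. This proves (7). ∎

Let $\Lambda$ be a cube, and give each point $x$ of a configuration $\xi$ a clock $e_x>0$. For $s\in[0,1]$, we define a function $\Gamma_s$ on $\Lambda$ and a set $R_s$ of *accepted* points by
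$$\Gamma_0=0,\qquad\partial_s\Gamma_s=r_s:=F_s(\alpha_s,\alpha'_s),\qquad R_s=\{x\in\xi\cap\Lambda:e_x\le\Gamma_s(x)\}.\tag{8}$$
Here $\alpha_s$ and $\alpha'_s$ are given by (6) with $R=R_s$ and $w=w_s:=e^{-\Gamma_s}$.

For fixed $R$, the first item of Lemma 2 shows that $\alpha'/\alpha$ is Lipschitz in $(s,w)$ for the supremum norm. The differential equation thus has a unique solution up to the next acceptance. There are finitely many acceptances, so (8) is well defined.

A point has no effect on the evolution until it is accepted. Consequently,
$$x\in R_s\iff e_x\le\Gamma_s^{-x}(x),\tag{9}$$
where $\Gamma^{-x}$ is computed from the input with $x$ removed.

**Lemma 9.** *If $\xi$ has law $\mu_K$ and the clocks are i.i.d. exponential with mean one, then the law of $R_1$ is the restriction of $\mu_{K'}$ to $\Lambda$.*

*Proof.* By (9), acceptance times are almost surely distinct. A *history* is a list $(x_1,s_1),\dots,(x_n,s_n)$ of accepted points and increasing times. It determines $R_s$ and, through the differential equation, the functions $w_s$ and $w'_s=(1-s)w_s$. Put
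$$b_s=-\partial_sw_s=r_sw_s,\qquad b'_s=-\partial_sw'_s=(1+(1-s)r_s)w_s .$$
The definition of $F_s$ says exactly that
$$\alpha_sb_s=\alpha'_sb'_s.\tag{10}$$

Given $\xi\cap\Lambda=\{x_1,\dots,x_n\}\cup\eta$, the history has density $\prod_ib_{s_i-}(x_i)\prod_{y\in\eta}w_1(y)$ in the time variables. Integrating over $\eta$ with (3), its unconditional density is $G_1$, where
$$G_s=Z(R_s,(1-w_s)\mathbf 1_\Lambda)\prod_{s_i\le s}b_{s_i-}(x_i).$$
Define $G'_s$ in the same way from $Z'$, $w'$ and $b'$. Then $G_0=G'_0=1$. By (2), we have $\partial_sG_s=-G_s\int_\Lambda\alpha_sb_s$ between acceptances, and $G$ is multiplied by $(\alpha b)_{s_i-}(x_i)$ at time $s_i$. The same holds with primes. So (10) gives $G_1=G'_1$.

Since $w'_1=0$, the density of the history is
$$Z'(R_1,\mathbf 1_\Lambda)\prod_ib'_{s_i-}(x_i).$$
Fix the set $R_1$. The product is the density of the history in which each remaining point of this set is accepted at rate $b'_s/w'_s=r_s+1/(1-s)$. At that rate, all the points are accepted before time $1$. The product therefore has total mass one over orders and times. What remains is $Z'(R_1,\mathbf 1_\Lambda)$, the Janossy density of $\mu_{K'}$. ∎

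### 4.2. Thinning in the whole space

**Lemma 10.** *Assume (5). Let $\xi$ have law $\mu_K$ and carry i.i.d. exponential clocks with mean one. Some rule of this marked configuration selects a subset of law $\mu_{K'}$.*

*Proof.* Fix a step $h=2^{-n}$ and write $\underline s=h\lfloor s/h\rfloor$. On all of $\mathbf R^d$, define a delayed version of (8):
$$\tilde\Gamma_0=0,\qquad\partial_s\tilde\Gamma_s=F_s(\beta_s,\beta'_s),\qquad\tilde R_s=\{x\in\xi:e_x\le\tilde\Gamma_s(x)\}.$$
Here $(\beta_s,\beta'_s)$ is the pair (6) for the whole space, the time $\underline s$, the set $\tilde R_{\underline s}$ and the function $\exp(-\tilde\Gamma_{\underline s})$. It lies in $\mathcal C_{\underline s}\subset\mathcal C_s$. This recursion has finitely many steps. It is equivariant, and (9) holds for it too.

Run (8) in a cube $\Lambda$ with the same input, and put
$$d_s=\mathbf E\int_\Lambda\big(|\alpha_s-\beta_s|+|\alpha'_s-\beta'_s|\big)\,dx\le C|\Lambda| .$$
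For $s\le t$ we have $k(x|R_t)\le k(x|R_s)\le\alpha_s(x)$. So (7) gives
$$\mathbf E\int_\Lambda k(x|R_t)\,|\Gamma_t-\tilde\Gamma_t|(x)\,dx\le C\int_0^td_s\,ds.\tag{11}$$

Condition on $\xi$ and on all clocks except $e_x$, where $x\in\xi\cap\Lambda$. By (9), $x$ belongs to exactly one of $R_t$ and $\tilde R_t$ with probability at most $|\Gamma^{-x}_t(x)-\tilde\Gamma_t^{-x}(x)|$. Sum over $x$, and apply Lemma 3, the bound $k(x|\xi)\le k(x|R_t)$ and (11). We get
$$\mathbf E\,|R_t\,\Delta\,(\tilde R_t\cap\Lambda)|\le C\int_0^td_s\,ds.\tag{12}$$

We now bound $d_t$. In the definition of $\beta_t$ and $\beta'_t$, restrict the set and the weights to $\Lambda$. We claim that this changes $d_t$ by $o(|\Lambda|)$ as $\Lambda$ grows, for fixed $h$. At points farther than $\rho$ from the complement of $\Lambda$, the change is at most the difference of the two bounds in the second item of Lemma 2. This difference is a bounded stationary field whose mean tends to $0$ as $\rho\to\infty$. The other points fill a volume $o(|\Lambda|)$. This proves the claim, uniformly in $t$ because $\underline t$ takes finitely many values.

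Next, the rates are bounded, so (9) gives $\mathbf E|(\tilde R_t\setminus\tilde R_{\underline t})\cap\Lambda|\le Ch|\Lambda|$. On $\Lambda$, the weights in $\alpha_t,\alpha'_t$ differ from those in $\beta_t,\beta'_t$ by at most $|\Gamma_t-\tilde\Gamma_t|+Ch$. Apply the third item of Lemma 2 to $K$ and to $K'$, with $R=R_t$. Using $k'\le k$, (11) and (12), we obtain
$$d_t\le C\int_0^td_s\,ds+Ch|\Lambda|+o(|\Lambda|).$$
Write $\zeta^h=\tilde R_1$. Gronwall's lemma and (12) yield
$$\mathbf E\,|R_1\,\Delta\,(\zeta^h\cap\Lambda)|\le Ch|\Lambda|+o(|\Lambda|).\tag{13}$$

The set $R_1$ does not depend on $h$. So (13) shows that the stationary set $\zeta^h\,\Delta\,\zeta^{h/2}$ has intensity at most $Ch$. By the Borel–Cantelli lemma, the status of each point is eventually constant along $h=2^{-n}$. The set $\zeta=\liminf_n\zeta^{2^{-n}}$ is selected by a rule, and $\mathbf E|R_1\,\Delta\,(\zeta\cap\Lambda)|=o(|\Lambda|)$.

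Fix a cube $D$ and let $\Lambda$ grow through cubes tiled by translates of $D$. On at least one tile, $R_1$ and $\zeta$ agree with probability tending to one. By Lemma 9 and stationarity, the law of $\zeta\cap D$ is the restriction of $\mu_{K'}$ to $D$. ∎

We now drop the assumption $\|K\|<1$.

**Theorem 11.** *Let $K$ and $K'$ be stationary kernels on $\mathbf R^d$ with $K'\le\theta K$ for some $\theta\in(0,1)$. There is an equivariant thinning $T$ which sends $\mu_K$ to $\mu_{K'}$. It is an optimal transport map, of cost*
$$\mathcal W(\mu_K,\mu_{K'})=K(0,0)-K'(0,0).$$

*Proof.* We may assume $K\ne0$, so that $\mu_K$ satisfies Hypothesis 1. Let $p=\sqrt\theta$. Theorem 7 selects a subset of law $\mu_{pK}$ with i.i.d. uniform marks, which we transform into exponential clocks. We have $\|pK\|\le p$ and $K'\le p\,(pK)$. Lemma 10 therefore selects a further subset of law $\mu_{K'}$. The composition of the two rules is an equivariant thinning. Its optimality was noted after Definition 3. ∎

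**Remark 2.** For spectral densities the assumption reads $g'\le\theta g$. For instance, the sine process can be thinned deterministically to any stationary DPP whose spectral density is supported in the same band and has supremum less than one. In the plane, the Ginibre process can be thinned deterministically to the law of each of its independent thinnings.

## 5. Simulation from a Poisson sample

We finally ask when a DPP can be read off a single Poisson configuration by deleting points. For a stationary kernel, put
$$\lambda_K=\int_0^1a(0|\emptyset,s)\,ds=\sum_{n\ge1}\frac{K^n(0,0)}n\in[0,\infty].$$
Here $s$ stands for the constant weight, and the equality comes from the Neumann series of $K(\mathrm{Id}-sK)^{-1}$. For a spectral density $g$, we have $\lambda_K=-\int\log(1-g)$. This is the continuous analogue of the threshold found by Lyons and Steif [15] for domination by product measures on $\mathbf Z^d$.

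**Lemma 12.** *Let $K$ be a stationary kernel, $s_0\in[0,1)$, and $\zeta$ a process of law $\mu_{s_0K}$. Let $\Pi$ be an independent Poisson process of unit intensity on $\mathbf R^d\times(0,\infty)$. There is an equivariant Borel function of $(\zeta,\Pi)$ which selects points $(x,e)\in\Pi$, all with $e\le\lambda_K$, so that adding their locations to $\zeta$ gives the law $\mu_K$.*

*Proof.* Fix $\sigma\in(s_0,1)$, so that Section 2.2 applies with $\theta=\sigma$. In a cube $\Lambda$, start from $\Gamma_{s_0}=0$ and $R_{s_0}=\zeta\cap\Lambda$. Let
$$\partial_s\Gamma_s(x)=\alpha_s(x):=a(x|R_s,s\mathbf 1_\Lambda),$$
and, for $(x,e)\in\Pi$ with $x\in\Lambda$, add $x$ to $R_s$ when $\Gamma_s(x)$ reaches $e$.

By (2), the joint density of $R_{s_0}$ and of the history up to time $\sigma$ is
$$s_0^{|R_{s_0}|}Z(R_{s_0},s_0\mathbf 1_\Lambda)\,e^{-\int_\Lambda\Gamma_\sigma}\prod_i\alpha_{s_i-}(x_i)=s_0^{|R_{s_0}|}Z(R_\sigma,\sigma\mathbf 1_\Lambda).$$
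Fix $R_\sigma=R$. Summing over initial subsets and orders, and integrating over times, gives $\sigma^{|R|}Z(R,\sigma\mathbf 1_\Lambda)$. So the law of $R_\sigma$ is the restriction of $\mu_{\sigma K}$ to $\Lambda$.

On the whole space, define the delayed evolution as in Lemma 10, with a time grid starting at $s_0$ and the rate $\beta_s(x)=a(x|\tilde R_{\underline s},\underline s)$. Put $d_s=\mathbf E\int_\Lambda|\alpha_s-\beta_s|$. Property (9) and the Mecke formula give
$$\mathbf E\,|R_t\,\Delta\,(\tilde R_t\cap\Lambda)|=\mathbf E\int_\Lambda|\Gamma_t-\tilde\Gamma_t|\le\int_{s_0}^td_s\,ds .$$
The rates are bounded up to time $\sigma$, and on $\Lambda$ the two weights differ by at most $h$. As before, Lemma 2 yields
$$d_t\le C\int_{s_0}^td_s\,ds+Ch|\Lambda|+o(|\Lambda|),$$
where $C$ now depends on $\sigma$. So (13) holds at time $\sigma$. The end of the proof of Lemma 10 shows that $\zeta_\sigma=\liminf_{h=2^{-n}}\tilde R_\sigma$ has law $\mu_{\sigma K}$.

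The delayed evolutions do not depend on $\sigma$, so the sets $\zeta_\sigma$ increase with $\sigma$. By monotone convergence of the correlation functions, their union over rational $\sigma<1$ has law $\mu_K$. Finally, $\beta_s\le a(0|\emptyset,s)$, so every selected point has $e\le\lambda_K$. ∎

**Theorem 13.** *Let $K\neq0$ be a stationary kernel. If $\lambda>\lambda_K$, there is an equivariant thinning which sends the Poisson process of intensity $\lambda$ to $\mu_K$. If $\lambda<\lambda_K$, there is no coupling in which this Poisson process contains a process of law $\mu_K$.*

*Proof.* Suppose that $\lambda>\lambda_K$, and apply Theorem 7 with $p=\lambda_K/\lambda$. After rescaling the marks, we have a unit intensity Poisson process on $\mathbf R^d\times(0,\lambda_K]$ whose locations belong to the input. Lemma 12 with $s_0=0$ uses no other points, and gives the thinning.

Conversely, suppose that such a coupling exists, and let $\sigma<1$. The Poisson process then also dominates $\mu_{\sigma K}$. Compare the probabilities that a cube $\Lambda$ is empty. By (2) and the second item of Lemma 2,
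$$e^{-\lambda|\Lambda|}\le Z(\emptyset,\sigma\mathbf 1_\Lambda)=\exp\Big(-|\Lambda|\int_0^\sigma a(0|\emptyset,s)\,ds+o(|\Lambda|)\Big).$$
Letting $\Lambda$ grow and then $\sigma\to1$ gives $\lambda\ge\lambda_K$. ∎

Lemma 12 also determines the value of the Monge problem for every ordered pair of stationary kernels, including nested projections.

**Corollary 14.** *Let $K'\le K$ be stationary kernels and let $\varepsilon>0$. There is a translation-equivariant Borel map $T$ which sends $\mu_K$ to $\mu_{K'}$ and satisfies*
$$\mathbf E\,|(\xi\,\Delta\,T(\xi))\cap[0,1)^d|\le K(0,0)-K'(0,0)+\varepsilon .$$
*Hence the infimum of the cost over equivariant maps equals $\mathcal W(\mu_K,\mu_{K'})$.*

*Proof.* Assume $K\ne0$ and fix $p\in(0,1)$. Theorem 7 gives a subset of law $\mu_{pK}$ with i.i.d. uniform marks, which we split into two fields. With the first field, Lemma 10 selects a subset $\zeta$ of law $\mu_{p^2K'}$. The second field generates a Poisson process $\Pi$ independent of $\zeta$.

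Lemma 12 with $s_0=p^2$ completes $\zeta$ to a process of law $\mu_{K'}$. The total cost is at most
$$K(0,0)-p^2K'(0,0)+(1-p^2)K'(0,0).$$
It suffices to take $p$ close to one. ∎

**Remark 3.** The map of Corollary 14 may add points, at an arbitrarily small intensity. We do not know whether this can always be avoided, for instance between two sine processes of different intensities. All the maps constructed here are almost sure limits, and we do not claim that a finite window determines the fate of a point.
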